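# Diffusion α-HMM on Large Lattices: Sharp Gaussian Error Exponents and a Reversal of the Advantage of Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion α-HMM is a nonlinear social learning strategy for changing environments. We determine how small its error probability can be when the network is allowed to grow, assuming correctly specified likelihoods and independent observations. For Gaussian observations, we find the exact error exponent as $\alpha\to0$, uniformly over networks whose nonzero weights and neighborhood identifiabilities are bounded below and whose divergences are bounded above. With $\Lambda\sim\log(1/\alpha)$, the exponent for identical agents on a large lattice is an explicit multiple of $\Lambda^{3/2}$ in dimension one, $\Lambda^2/\log\Lambda$ in dimension two, and $\Lambda^2$ in higher dimensions. No lattice size does better. For bounded log-likelihood ratios, the exponent has order $\Lambda^{1+D/2}$ in dimension $D$. We then compare the strategy with its linearization, both optimally tuned, in tracking a rarely switching binary state from Gaussian data. The ratio of their errors tends to $(9/32)^{1/3}/\log 2\approx0.945$ on large rings, but to $1/\log2\approx1.443$ on large lattices of dimension at least two.

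## I. Introduction and Related Work

In social learning, agents combine private observations with the beliefs of their neighbors to identify an unknown state. If that state can change, old evidence must be forgotten. Adaptive Social Learning (ASL) discounts log-beliefs linearly [2], whereas hidden Markov model (HMM) strategies pass beliefs through a transition matrix [3]. Sui, Zheng, Leng and Vlaski [1] introduced a one-parameter strategy of the second kind, Diffusion α-HMM. They bounded its steady-state error probability under a small-noise condition. In experiments with five agents, they found it consistently more accurate than its linearization. We ask how far the error bound can be improved, and whether the advantage of nonlinearity survives on large networks.

The closest asymptotic results keep the network fixed. They include the error exponent of ASL [2], the result of [4] that ASL attains the centralized scaling law [5] for rare transitions, and the exact Gaussian asymptotics of nonadaptive social learning [6]. Distributed change detection by consensus has also been studied on fixed networks [7], [8]. The bounds in [3] concern the divergence from the centralized posterior and grow with the number of agents. These works do not give the error exponent when the network is too large to mix within the memory of the algorithm.

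Three ideas used here have precedents elsewhere. Fluctuations of linear consensus are known to depend on lattice dimension [9]. The tail exponent $3/2$ is familiar for one-dimensional paths pressed against a wall [10]. Our construction on the ring is a discrete form of Root's barrier [11], obtained through an obstacle recursion as in [12].

Consider agents $k=1,\dots,N$ and states $\theta_0,\dots,\theta_{M-1}$. At time $i$, agent $k$ observes $\xi_{k,i}$ and evaluates it with a likelihood model $L_k$. The weight matrix $A=[a_{\ell k}]$ is left-stochastic, and we write $P=A^\top$. Logarithms are natural.

**Assumption 1 (Correct and independent observations).** Given the true states $(\theta_i^\star)$, the observations are independent across agents and times, and $\xi_{k,i}\sim L_k(\cdot|\theta_i^\star)$.

### A. Diffusion α-HMM

For $0<\alpha<1/M$ and positive initial beliefs, the strategy of [1] is

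$$
\psi_{k,i}(\theta)\propto\big((1-\alpha M)\mu_{k,i-1}(\theta)+\alpha\big)L_k(\xi_{k,i}|\theta),\qquad
\mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}}.
$$

### B. Dynamics of the Log-belief Ratio

For $m=1,\dots,M-1$, define

$$
x_{k,i}(m)=\log\frac{\mu_{k,i}(\theta_m)}{\mu_{k,i}(\theta_0)},\qquad
\lambda_{k,i}(m)=\log\frac{L_k(\xi_{k,i}|\theta_m)}{L_k(\xi_{k,i}|\theta_0)},\qquad
d_k(m)=-\mathbb E_{\theta_0}\lambda_{k,i}(m).
$$

With $\rho=1-\alpha M$, the strategy becomes

$$
x_i=P\big(F(x_{i-1})+\lambda_i\big),\qquad
F_m(x)=\log\frac{\rho e^{x(m)}+\alpha\big(1+\sum_{m'}e^{x(m')}\big)}{\rho+\alpha\big(1+\sum_{m'}e^{x(m')}\big)}. \tag{1}
$$

Here $P$ acts on the agent index and $F$ on the state index. The natural scale is

$$
\Lambda=\log\frac{\rho+\alpha}{\alpha}.
$$

It decreases in $\alpha$, and $\Lambda\sim\log(1/\alpha)$ as $\alpha\to0$.

**Remark 1.** The linearization of (1) at zero is

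$$
x_i=P\big((1-\delta)x_{i-1}+\lambda_i\big),\qquad \delta=\alpha M. \tag{2}
$$

ASL replaces $\lambda_i$ in (2) by $\delta\lambda_i$. This multiplies the stationary solution by $\delta$, so the two strategies make the same stationary decisions.

In Section II the true state is fixed at $\theta_0$, and we study the error probability of the worst agent,

$$
p_i=\max_k\mathbb P\Big[\max_m x_{k,i}(m)\ge0\Big].
$$

The probability $p_i^e$ that some agent errs, used in [1], lies between $p_i$ and $Np_i$.

**Remark 2.** The bound in [1, Theorem 2] requires $|\lambda_{k,i}(m)+d_k(m)|\le C$ and $\sum_\ell a_{\ell k}d_\ell(m)>C$. Under Assumption 1, a bounded log-likelihood ratio satisfies $\mathbb Ee^{\lambda}=1$, so its essential supremum is nonnegative. Hence $C\ge d_\ell(m)$ for every $\ell$, and that bound does not apply to correctly specified models.

We first give a formula for the error exponent on general networks and evaluate it on lattices. Section III uses it to compare (1) and (2) when the state changes.

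## II. Error Probability Analysis

We begin by comparing $F$ with a reflecting barrier. For $b>0$, let

$$
(\mathcal T_bh)(m)=\max\Big\{h(m),\ 0,\ \max_{m'}h(m')-b\Big\}.
$$

**Lemma 1.** The value $F_m(x)$ lies between $0$ and $x(m)$, and $|F_m|\le\Lambda$. Moreover, if $0<\eta\le1$ and $b=\Lambda-\log(2M/\eta)>0$, then

$$
F(x)+b\le\eta+\mathcal T_b(x+b). \tag{3}
$$

*Proof.* See Appendix A.

The next lemma controls reflected noise without any dependence on network size or mixing time.

**Lemma 2.** Let $\Pi$ be row-stochastic, and let $W_j=\Pi\mathcal T_bW_{j-1}+\zeta_j$, where every entry of $W_0$ equals $w_0\ge0$. Suppose that the arrays $\zeta_j$ are independent over $j$. Suppose also that, for some $\beta,\gamma>0$, every entry satisfies $\mathbb Ee^{\beta\zeta_{k,j}(m)}\le e^{-\gamma}$, and $Me^{-\beta b}\le\gamma/2$. Then, for all $k$, $y$ and $j\ge2\beta w_0/\gamma$,

$$
\mathbb P\Big[\max_mW_{k,j}(m)\ge y\Big]\le M(2+2/\gamma)e^{-\beta y}.
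$$

*Proof.* See Appendix A.

Our exact results use the following two assumptions. Gaussian likelihoods are also those used in the experiments of [1].

**Assumption 2 (Gaussian likelihoods).** Each $L_k(\cdot|\theta)$ is a scalar normal density whose variance does not depend on $\theta$.

**Assumption 3 (Weights and neighborhood identifiability).** There are constants $a,d_-,d_+>0$ such that every nonzero weight is at least $a$ and, for all $k$ and $m$,

$$
d_k(m)\le d_+,\qquad \sum_\ell a_{\ell k}d_\ell(m)\ge d_-.
$$

The network may be directed, and individual agents may be uninformed.

**Definition 1 (Stopping plan).** A plan of length $T\ge1$ from agent $k$ is a sequence of row vectors with

$$
S_0=e_k,\qquad G_t=S_{t-1}P,\qquad 0\le S_t\le G_t\quad(1\le t\le T),\qquad S_T=0.
$$

Thus unit mass starts at $k$ and moves according to $P$, and any part of it may be stopped after each step. For a plan $G$ and an index $m$, set

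$$
\Delta_1=\sum_{t,\ell}G_t(\ell)d_\ell(m),\qquad \Delta_2=\sum_{t,\ell}G_t(\ell)^2d_\ell(m),
$$

and define

$$
I(\Lambda)=\inf_{k,m,G}\frac{(\Lambda+\Delta_1)^2}{4\Delta_2}. \tag{4}
$$

**Theorem 1.** Under Assumptions 1–3, as $\alpha\to0$,

$$
-\log p_i=(1+o(1))\,I(\Lambda).
$$

For fixed $M,a,d_-,d_+$, this holds uniformly over the network, its size, the likelihoods, the initial beliefs and the times $i\ge\Lambda^3$.

*Proof.* See Appendix B.

A plan describes which past observations contribute to an error. Stopping corresponds to reaching the barrier at $-\Lambda$, which erases older evidence.

For a fixed complete network with weights $1/N$ and identical agents, we have $\Delta_2\le\Delta_1/N$. Stopping all mass at time $\lceil\Lambda/d(m)\rceil$ then shows that $I(\Lambda)\sim N\Lambda$, so every agent adds to the exponent. On sparse networks this gain can saturate.

**Definition 2 (Lattice network).** The agents form the torus $\mathbb Z_n^D$, with $n\ge3$. Each gives weight $w\in(0,1/(2D))$ to each of its $2D$ neighbors and the remaining weight to itself. All agents have the same likelihoods, with $d(m)>0$ for every $m$. In asymptotic statements, $D$, $w$ and the likelihoods are fixed.

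Let $q_t$ be the $t$-step return probability of the corresponding walk on $\mathbb Z^D$. For $D\ge3$, let $g_D=\sum_{t\ge1}q_{2t}<\infty$.

**Theorem 2.** Consider a lattice network under Assumptions 1 and 2. Put $d=\max_m d(m)$ and

$$
I_D(\Lambda)=
\begin{cases}
\dfrac43\sqrt{\dfrac{2w}{d}}\;\Lambda^{3/2},&D=1,\\[3mm]
\dfrac{2\pi w}{d}\,\dfrac{\Lambda^2}{\log\Lambda},&D=2,\\[3mm]
\dfrac{\Lambda^2}{4d\,g_D},&D\ge3.
\end{cases}
$$

As $\alpha\to0$, uniformly over $i\ge\Lambda^3$ and all $n\ge3$,

$$
p_i\ge\exp\big(-(1+o(1))I_D(\Lambda)\big).
$$

If $n\ge\Lambda^2$, the bound is attained: $-\log p_i\sim I_D(\Lambda)$.

*Proof.* See Appendix C.

Theorem 2 limits every possible improvement of the error bound in [1]. An arbitrarily long ring, for example, has the exponent that the formula $N\Lambda$ assigns to only $\frac43\sqrt{2w\Lambda/d}$ agents.

The exponent also *decreases* in $d$, so it is set by the wrong state that is easiest to distinguish. Reducing observation noise is suggested in [1] as a way to lower the steady-state error. On large lattices with $\alpha$ small and held fixed, it has the opposite effect. The barrier stays at $-\Lambda$, while the variance $2d$ of the log-likelihood ratio grows.

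For bounded observations, as assumed in the analysis of [1], we obtain the exact order of the exponent.

**Theorem 3.** Consider a lattice network under Assumption 1, with bounded log-likelihood ratios. There are constants $c,C>0$ such that, for all small $\alpha$, all $i\ge\Lambda^3$ and all $n\ge\Lambda^2$,

$$
\exp(-C\Lambda^{1+D/2})\le p_i\le\exp(-c\Lambda^{1+D/2}).
$$

The lower bound holds for every $n\ge3$.

*Proof.* See Appendix D.

## III. Comparison in a Dynamic Environment

Let $M=2$, and let the true state be a stationary Markov chain that switches with probability $\varepsilon$ at each step. This is the binary version of the first experimental scenario in [1].

Since $0<F_1'\le1-2\alpha$, both (1) and (2) are contractions in the maximum norm and have unique stationary solutions. Write $\mathcal E_{\rm H}(\alpha)$ and $\mathcal E_{\rm L}(\delta)$ for the stationary error probability of an agent under (1) and (2), respectively. On a lattice, these do not depend on the agent.

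**Theorem 4.** Consider a lattice network with $M=2$ under Assumptions 1 and 2. Put $u=\log(1/\varepsilon)$. As $\varepsilon\to0$, uniformly over $n\ge u^2$,

$$
\inf_{0<\alpha<1/2}\mathcal E_{\rm H}(\alpha)\sim\varepsilon\,\tau_{\rm H},\qquad
\inf_{0<\delta<1}\mathcal E_{\rm L}(\delta)\sim\varepsilon\,\tau_{\rm L},
$$

with the following values.

| Dimension | $\tau_{\rm H}$ | $\tau_{\rm L}$ | $\tau_{\rm H}/\tau_{\rm L}$ |
|---|---|---|---|
| $D=1$ | $\left(\dfrac{9u^2}{32wd^2}\right)^{1/3}$ | $(\log2)\left(\dfrac{u^2}{wd^2}\right)^{1/3}$ | $\approx0.945$ |
| $D=2$ | $\left(\dfrac{u\log u}{4\pi wd}\right)^{1/2}$ | $(\log2)\,\tau_{\rm H}$ | $\approx1.443$ |
| $D\ge3$ | $2\left(\dfrac{g_Du}{d}\right)^{1/2}$ | $(\log2)\,\tau_{\rm H}$ | $\approx1.443$ |

*Proof.* See Appendix E.

Nonlinearity therefore keeps a small advantage on rings. In dimension two and above, every tuning of Diffusion α-HMM makes asymptotically at least 44% more errors than optimally tuned ASL. The limiting ratios depend on neither the noise level nor the weight $w$.

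The proof explains the reversal. For $D\ge2$, the two strategies need the same steady-state margin $\Lambda$ to reach a given error exponent. After a switch, Diffusion α-HMM crosses this margin at constant speed $d$, which takes time $\Lambda/d$. The linear strategy also discounts its old evidence during the crossing, and takes only $(\log2)\Lambda/d$.

This comparison concerns large networks and rare switches, so it does not contradict the five-agent experiments of [1]. We do not determine the corresponding constants for non-Gaussian observations.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** By (1), $e^{F_m(x)}$ is a convex combination of $e^{x(m)}$ and $1$. It is also a ratio of two numbers $\rho\mu(\theta)+\alpha\in[\alpha,\rho+\alpha]$. This proves the first two claims.

Let $X=\max\{0,\max_{m'}x(m')\}$. Since $b>0$, we have $\alpha\le\rho$, and so $\alpha/\rho\le2e^{-\Lambda}$. Therefore

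$$
F_m(x)\le\log\big(e^{x(m)}+2Me^{X-\Lambda}\big)=\log\big(e^{x(m)}+\eta e^{X-b}\big)\le\eta+\max\{x(m),X-b\}.
$$

Adding $b$ gives (3). ∎

**Lemma 2.** Let $U_j=\max_{k,m}\mathbb Ee^{\beta W_{k,j}(m)}$. Apply Jensen's inequality to each row of $\Pi$, and bound the exponential of a maximum by the sum of the exponentials. This gives

$$
U_j\le e^{-\gamma}\big(1+(1+Me^{-\beta b})U_{j-1}\big)\le1+e^{-\gamma/2}U_{j-1}.
$$

Hence $U_j\le1+2/\gamma+e^{\beta w_0-\gamma j/2}$. Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 1

Under $\theta_0$ we can write

$$
\lambda_{k,j}(m)=-d_k(m)+s_k(m)z_{k,j},\qquad s_k(m)^2=2d_k(m),
$$

with independent standard normal variables $z_{k,j}$.

Let $Q$ be the standard normal tail function. If $z$ is a standard normal vector and a closed set $\mathcal A$ has $\mathbb P[z\in\mathcal A]\ge1/2$, then for every $r\ge0$ and every fixed vector $y$,

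$$
\mathbb P[\operatorname{dist}(z,\mathcal A)>r]\le Q(r),\qquad
\mathbb P[z-y\in\mathcal A]\ge Q(\|y\|_2). \tag{5}
$$

The first inequality is Gaussian isoperimetry [13]. The second follows from the Neyman–Pearson lemma.

**Preliminary bounds.** Norms of a plan are taken over both time and agents. Since $G_t=S_{t-1}P$, Assumption 3 gives $\Delta_1\ge d_-\|G\|_1$. Every plan has $\Delta_2\le\Delta_1$. A plan of length one has $\Delta_1\le d_+$ and $\Delta_2\ge ad_-$. Consequently,

$$
\Lambda\le I(\Lambda)\le\frac{(\Lambda+d_+)^2}{4ad_-}. \tag{6}
$$

Suppose that $v_0=0$ and $v_j=P(v_{j-1}^++f_j)$. Repeated use of $\langle G_t,v^+\rangle=\max_{0\le S_t\le G_t}\langle S_t,v\rangle$ gives

$$
v_{k,j}=\max_G\sum_t\langle G_t,f_{j-t+1}\rangle, \tag{7}
$$

where the maximum is over plans from $k$ of length at most $j$.

Set

$$
R=\sqrt{2I(\Lambda)},\qquad \eta=\Lambda^{-1/4},\qquad K=\Lambda^{1/3},\qquad b=\Lambda-\log(2M/\eta).
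$$

Define $W=W(z)$ by

$$
W_j=P(\mathcal T_KW_{j-1}+sz_j)-\eta,\qquad W_0\equiv w_0. \tag{8}
$$

Each entry of $P(sz_j)$ has variance at most $2d_+$. For large $\Lambda$, Lemma 2 therefore applies with $\beta=\eta/(2d_+)$ and $\gamma=\eta^2/(4d_+)$. For $j\ge4w_0/\eta$, it yields

$$
\mathbb P\Big[\max_mW_{k,j}(m)\ge K\Big]=O(\Lambda^{1/2})\,e^{-\Lambda^{1/12}/(2d_+)}=o(\Lambda^{-3}). \tag{9}
$$

The same bound holds for arrays with a single state index, for which $\mathcal T_KW=W^+$.

**Upper bound on the error.** Fix $k$ and $i\ge\Lambda^3$, and take $w_0=2\Lambda$. By (9), the set

$$
\mathcal A=\Big\{z':\max_mW_{k,i}(m)\le K\text{ for }W=W(z')\Big\}
$$

has Gaussian measure at least $1/2$. Put

$$
\kappa=\max\{2\eta/d_-,\ (\Lambda-b+2K)/\Lambda\}=o(1).
$$

Suppose that $z=z'+y$ with $z'\in\mathcal A$ and $\|y\|_2\le(1-\kappa)R$. Let $v_0=0$ and $v_j=P(v_{j-1}^+-d+sy_j+2\eta)$. By (7), the Cauchy–Schwarz inequality and (4), every entry of every $v_j$ is at most

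$$
\sup_{k,m,G}\ (1-\kappa)\big(R\sqrt{2\Delta_2}-\Delta_1\big)\le(1-\kappa)\Lambda\le b-2K.
$$

In particular, $\mathcal T_{b-K}v_j=v_j^+$.

With $W=W(z')$, we claim that

$$
F(x_j)+b\le\eta+v_j^++\mathcal T_KW_j.
$$

This holds at $j=0$ because $F\le\Lambda$. If it holds at $j$, then (1) gives $x_{j+1}+b\le v_{j+1}+W_{j+1}$. The claim at $j+1$ follows from (3), the monotonicity of $\mathcal T_b$, and the inequality $\mathcal T_b(v+W)\le\mathcal T_{b-K}v+\mathcal T_KW$.

It follows that $x_{k,i}(m)\le-K$ for every $m$. By (5), $p_i\le Q((1-\kappa)R)$.

**Lower bound on the error.** Choose $k,m,G$ whose ratio in (4) is at most $(1+1/\Lambda)I(\Lambda)$. We first truncate $G$ to length $T=\lfloor\Lambda^3\rfloor$.

The masses $\|G_t\|_1$ are nonincreasing, so $\|G_t\|_1\le\|G\|_1/t$. By (6), the part of $\Delta_2$ removed is at most

$$
\frac{d_+\|G\|_1^2}{T}\le\frac{d_+\Delta_1^2}{d_-^2T}\le\frac{8d_+I(\Lambda)}{d_-^2T}\,\Delta_2=O(1/\Lambda)\,\Delta_2.
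$$

Truncation does not increase $\Delta_1$, so the ratio remains $(1+o(1))I(\Lambda)$.

From now on, use only the index $m$ and the truncated plan. Define

$$
y_{\ell,j}=\frac{\Lambda+(1+\eta/d_-)\Delta_1}{2\Delta_2}\,s_\ell\,G_{T-j+1}(\ell),\qquad 1\le j\le T.
$$

Then $\|y\|_2=(1+o(1))R$. Let $v_0=0$ and $v_j=P(v_{j-1}^+-d+sy_j-\eta)$. By (7), $v_{k,T}\ge\Lambda$.

Let $j_*\le T$ be the first time at which some agent $k_*$ has $v_{k_*,j_*}\ge\Lambda$, and discard the entries of $y$ after $j_*$. Add a further shift $y'$, supported at time $j_*$, for which $P(sy'_{j_*})$ equals $K$ at $k_*$. Since $\sum_\ell P_{k_*\ell}^2s_\ell^2\ge2ad_-$, we can choose

$$
\|y'\|_2\le K/\sqrt{2ad_-}=o(R).
$$

Relabel time so that $i$ becomes $j_*$. Write $z=z'+y+y'$, and let $W=W(-z')$ with $w_0=0$. We claim that

$$
F_m(x_j)+\Lambda\ge v_j^+-W_j^+\qquad(0\le j<j_*).
$$

At $j=0$, this is the bound $F_m\ge-\Lambda$. If it holds at $j-1$ and $j<j_*$, then $x_j(m)+\Lambda\ge v_j-W_j$. Lemma 1 and $v_j<\Lambda$ now give

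$$
F_m(x_j)+\Lambda\ge\min\{\Lambda,(v_j-W_j)^+\}\ge v_j^+-W_j^+.
$$

At the final step we obtain $x_{k_*,j_*}(m)\ge K-W_{k_*,j_*}$. By (9), the set of $z'$ for which the right side is nonnegative has measure at least $1/2$. Hence (5) gives $p_i\ge Q((1+o(1))R)$.

Finally, $R\to\infty$ uniformly by (6), and $-\log Q(r)\sim r^2/2$. This proves the theorem. ∎

**Remark 3.** The lower bound uses only the last $\lfloor\Lambda^3\rfloor$ observations and the inequality $F_m(x)\ge\min\{0,\max\{x(m),-\Lambda\}\}$. The same numerical bound therefore holds for every larger value of $\alpha$ below $1/M$.

## Appendix C. Proof of Theorem 2

Lattices satisfy Assumption 3, so it suffices to evaluate (4). Fix $m$ and write $d=d(m)$. The ratio to be minimized is

$$
\mathcal R(G)=\frac{(\Lambda+d\|G\|_1)^2}{4d\|G\|_2^2}.
$$

The asymptotic values found below decrease in $d$, so minimizing over $m$ selects the largest divergence. We may start every plan at the origin.

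A plan on $\mathbb Z^D$ can be folded onto any torus by summing over residue classes. Folding preserves $\|G\|_1$ and does not decrease $\|G\|_2$. Upper bounds on $\inf\mathcal R$ obtained on $\mathbb Z^D$ therefore hold for all $n\ge3$.

On $\mathbb Z^D$, the local central limit theorem [14, Ch. 2] gives

$$
q_t\sim(4\pi wt)^{-D/2},\qquad \max_\ell P^t(0,\ell)\le Ct^{-D/2}. \tag{10}
$$

**Dimensions $D\ge2$.** Let $g(T)=\sum_{t=1}^Tq_{2t}$. Then $g(T)\sim(\log T)/(8\pi w)$ for $D=2$, and $g(T)\to g_D$ for $D\ge3$. Stopping all mass at $T=\lfloor\Lambda/\log\Lambda\rfloor$ gives

$$
\mathcal R=\frac{(\Lambda+dT)^2}{4d\,g(T)}\sim I_D(\Lambda).
$$

Conversely, let $n\ge\Lambda^2$ and $T=\lceil\Lambda\log\Lambda\rceil$. The walk does not wrap around the torus by time $T$. Every plan has $G_t\le e_0P^t$, and the largest entry of $e_0P^t$ is nonincreasing in $t$. Thus $\|G\|_2^2\le g(T)+C\|G\|_1/T$, and

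$$
\mathcal R(G)\ge\frac{\Lambda^2+2\Lambda d\|G\|_1}{4d\big(g(T)+C\|G\|_1/T\big)}
\ge\min\Big\{\frac{\Lambda^2}{4d\,g(T)},\frac{\Lambda T}{2C}\Big\}\sim I_D(\Lambda).
$$

**An energy identity for $D=1$.** Since $P$ is symmetric, we identify row and column vectors. Define

$$
E(f)=\langle f,f-Pf\rangle=w\sum_\ell\big(f(\ell+1)-f(\ell)\big)^2.
$$

For a plan on the ring or on $\mathbb Z$, put $\nu_t=G_t-S_t$, $V_t=\sum_{j\ge t}S_j$ and $V=V_0$. Then $\|V\|_1=\|G\|_1$, $\sum_t\|\nu_t\|_1=1$, and

$$
V_t-PV_t=S_t-\sum_{j>t}\nu_j. \tag{11}
$$

Pair (11) with $S_t$ and sum over $t\ge0$, using $2\langle S_t,V_t-PV_t\rangle=E(V_t)-E(V_{t+1})+E(S_t)$. We get

$$
\sum_t\|S_t\|_2^2=\tfrac12E(V)+\tfrac12\sum_tE(S_t)+\sum_j\langle\nu_j,V-V_j\rangle.
$$

Pairing (11) at $t=0$ with $V$ gives $\sum_j\langle\nu_j,V\rangle=V(0)-E(V)$.

Next, let

$$
X=\sum_t\|S_t\|_2^2-\|G\|_2^2=\sum_t\big(\|S_t\|_2^2-\|PS_t\|_2^2\big).
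$$

We have $X\ge0$ because $P$ is a contraction, and $X\le1$ because $S_t\le G_t$ for $t\ge1$. The spectrum of $P$ lies in $[1-4w,1]$, so $\sum_tE(S_t)\le X/(2-4w)$. Combining these relations,

$$
\|G\|_2^2=V(0)-\tfrac12E(V)-\sum_j\langle\nu_j,V_j\rangle+r,\qquad |r|\le r_0, \tag{12}
$$

where $r_0$ depends only on $w$.

**No plan on a long ring does better than $I_1$.** Let $n\ge\Lambda^2$. If $V(0)\le\Lambda^{1/4}$, then (12) gives $\mathcal R\ge c\Lambda^{7/4}$, which suffices.

Otherwise, set $\omega=\Lambda/(d(V(0)+r_0))$ and $h=\omega dV$, so that $h(0)=(1-o(1))\Lambda$. By the arithmetic–geometric mean inequality and (12),

$$
\mathcal R\ge\omega(\Lambda+d\|V\|_1)-\omega^2d\|G\|_2^2\ge\|h\|_1+\frac{E(h)}{2d}.
$$

If $\min h\ge1$, the right side is at least $\Lambda^2$. If not, use the following inequality, valid for $p,q\ge0$:

$$
p+\frac{w}{2d}(p-q)^2\ge\sqrt{\frac{2w}{d}}\,\sqrt p\,|p-q|\ge\frac23\sqrt{\frac{2w}{d}}\,\big(p^{3/2}-q^{3/2}\big).
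$$

Sum it over consecutive values of $h$ along both arcs from the origin to a minimizer of $h$. Only the origin is counted twice, so

$$
\mathcal R\ge\frac43\sqrt{\frac{2w}{d}}\,\big(h(0)^{3/2}-1\big)-h(0)\sim I_1(\Lambda).
$$

**A plan attaining $I_1$.** On $\mathbb Z$, take

$$
B=\big\lceil\sqrt{2w\Lambda/d}\,\big\rceil,\qquad V(\ell)=\frac{\big((B-|\ell|)^+\big)^2}{4wB}.
$$

A direct computation gives $V-PV=e_0-\nu$. Here $\nu$ equals $1/(2B)$ for $|\ell|<B$, equals $1/(4B)$ for $|\ell|=B$, and vanishes elsewhere. Define

$$
V_0=V,\qquad V_{t+1}=(PV_t-\nu)^+,\qquad S_t=V_t-V_{t+1}.
$$

For large $\Lambda$ we have $V(0)\ge1$, so $S_0=e_0$. The positive part is increasing and 1-Lipschitz, so induction gives $0\le S_t\le PS_{t-1}$. Each $V_t$ is supported in $|\ell|<B$, and hence $\max V_{t+1}\le(\max V_t-1/(2B))^+$. The recursion therefore reaches zero and defines a finite plan.

If $\nu_j(\ell)=(PS_{j-1}-S_j)(\ell)>0$, then $(PV_j-\nu)(\ell)<0$. In that case $V_{j+1}(\ell)=0$ and $V_j(\ell)=S_j(\ell)\le1$. Thus the sum in (12) is at most one. Finally,

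$$
V(0)=\frac B{4w},\qquad \|V\|_1\sim\frac{B^2}{6w},\qquad E(V)=V(0)-\langle V,\nu\rangle\sim\frac B{6w}.
$$

By (12), $\|G\|_2^2\sim B/(6w)$, and so

$$
\mathcal R\sim\frac{(4\Lambda/3)^2}{4dB/(6w)}\sim I_1(\Lambda).\qquad∎
$$

## Appendix D. Proof of Theorem 3

**Lower bound.** Since $\mathbb Ee^{\lambda(1)}=1$ and $d(1)>0$, there is $c_0>0$ with $q=\mathbb P[\lambda(1)\ge c_0]>0$. Lift the network and its observations periodically to $\mathbb Z^D$.

Let $T=\lceil2\Lambda/c_0\rceil$, and relabel time so that $i=T+1$. Consider the event that $\lambda_{\ell,j}(1)\ge c_0$ whenever $1\le j\le T+1$ and $\|\ell\|_2^2<2\Lambda/c_0$. Its probability is at least $q^{C\Lambda^{1+D/2}}$.

On this event, we claim that $F_1(x_j)\ge\phi_j$ for $0\le j\le T$, where

$$
\phi_j(\ell)=\min\{0,-\Lambda+c_0j/2\}-c_0\|\ell\|_2^2/2.
$$

At time zero, and outside the ball, this follows from $F_1\ge-\Lambda$. Inside the ball, $P\phi_j\ge\phi_j-c_0/2$, so the claim at time $j$ gives

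$$
x_{j+1}(1)\ge\phi_j+c_0/2\ge\phi_{j+1}.
$$

Since $F_1(x)\ge\min\{x(1),0\}$ and $\phi_{j+1}\le0$, the induction closes. At the last step, $x_{0,T+1}(1)\ge c_0/2$, which is an error.

**Upper bound.** Fix $\eta=\min\{1,\min_md(m)/2\}$, and put $\zeta_j=\lambda_j+\eta$. The entries of $\zeta_j$ have mean at most $-\eta$ and absolute value at most some constant $C_1\ge\eta$. With $b$ as in Lemma 1, the array $h_j=x_j+b$ satisfies

$$
h_j\le P(\mathcal T_bh_{j-1}+\zeta_j).
$$

Also $h_j\le3\Lambda$ for all $j\ge1$, once $\Lambda$ is large.

Let $\tau=\lfloor b/(4C_1)\rfloor$ and $J=\lceil24\Lambda/(\eta\tau)\rceil$. Relabel time so that $i=J\tau$, and define

$$
H_0\equiv3\Lambda,\qquad H_j=P^\tau\mathcal T_{b/2}H_{j-1}+\Xi_j,\qquad \Xi_j=\sum_{t=1}^\tau P^t\zeta_{j\tau-t+1}.
$$

We show by induction that $h_{j\tau}\le H_j+C_1\tau$. Set $Y_0=\mathcal T_{b/2}H_j+C_1\tau$ and $Y_t=P(Y_{t-1}+\zeta_{j\tau+t})$. For $t\le\tau$, the entries of $Y_t$ are nonnegative, and two entries at the same agent differ by at most $b/2+2C_1\tau\le b$. Hence $\mathcal T_bY_t=Y_t$. Monotonicity gives $h_{j\tau+t}\le Y_t$, and $Y_\tau=H_{j+1}+C_1\tau$, as required.

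In $\Xi_j$, the terms with $t\le\eta\tau/(4C_1)$ contribute at most $\eta\tau/4$. The remaining terms have total mean at most $-3\eta\tau/4$. By (10), the squares of their coefficients sum to $O(\tau^{1-D/2})$. Hoeffding's lemma gives

$$
\log\mathbb Ee^{\beta\Xi_{k,j}(m)}\le-\beta\eta\tau/2+C\beta^2\tau^{1-D/2}.
$$

For $\beta=c_1\tau^{D/2}$ with $c_1$ small, this is at most $-\gamma$, where $\gamma=\beta\eta\tau/4$.

An error at agent $k$ requires $\max_mH_{k,J}(m)\ge3b/4$. Lemma 2, with $\Pi=P^\tau$ and with $b/2$ in place of $b$, bounds the probability of this event by

$$
M(2+2/\gamma)e^{-3\beta b/4}\le\exp(-c\Lambda^{1+D/2}).\qquad∎
$$

## Appendix E. Proof of Theorem 4

Put $\sigma_j=1$ in state $\theta_0$ and $\sigma_j=-1$ in state $\theta_1$. Then $\lambda_j=-d\sigma_j+sz_j$, with $z$ independent of the state path. Both strategies are symmetric in the two states.

The *age* is the number of steps spent in the current state, including the present step. It equals $r$ with probability $\varepsilon(1-\varepsilon)^{r-1}\le\varepsilon$. Fix a small $\kappa>0$, which will tend to zero after $\varepsilon$.

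**Step 1: the critical parameters.** Given the state path, the stationary solution of (2) at an agent is Gaussian, with

$$
\text{mean }\ -d\sum_{t\ge1}(1-\delta)^{t-1}\sigma_{i-t+1},\qquad
\text{variance }\ 2d\,\Gamma(\delta), \tag{13}
$$

where $\Gamma(\delta)=\sum_{t\ge1}(1-\delta)^{2t-2}P^{2t}(0,0)$.

Let $J(\delta)=d/(4\delta^2\Gamma(\delta))$. The quantity $\delta^2\Gamma(\delta)$ is the average of $\delta^2\chi^2/(1-(1-\delta)^2\chi^2)$ over the eigenvalues $\chi$ of $P$. Each term is nondecreasing in $\delta$, so $J$ is nonincreasing.

Suppose that $\delta\to0$ with $\delta\ge1/u$. Since $n\ge u^2$, the terms of $\Gamma$ with $2t\ge n$ contribute $o(1)$. By (10), $\Gamma(\delta)$ is asymptotic to $1/(4\sqrt{w\delta})$, to $\log(1/\delta)/(8\pi w)$, or to $g_D$, according as $D=1$, $D=2$ or $D\ge3$. Hence $J(\delta)\sim J_D(\delta)$, where

$$
J_1(\delta)=d\sqrt w\,\delta^{-3/2},\qquad J_D(\delta)=I_D(d/\delta)\quad(D\ge2).
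$$

Define $\Lambda_*\to\infty$ and $\delta_*\to0$ by $I_D(\Lambda_*)=J_D(\delta_*)=u$. Solving these equations gives

$$
\Lambda_*/d\sim\tau_{\rm H},\qquad (\log2)/\delta_*\sim\tau_{\rm L}.
$$

Both quantities are $o(u)$.

**Step 2: a comparison for the nonlinear strategy.** For a large $\Lambda$, take $\eta,K,b$ as in Appendix B, and take $W$ from (8) with $w_0=0$. For $M=2$, inequality (3) reads $F_1(x)\le\eta+\max\{x,-b\}$. It remains valid if $\alpha$ is decreased while $b$ is held fixed. If $F_1(x_0)+b\le c_0$ for a constant $c_0\ge0$, induction gives

$$
x_j+b\le c_j+W_j,\qquad c_j=c_{j-1}^++2\eta-d\sigma_j\qquad(j\ge1). \tag{14}
$$

**Step 3: upper bounds.** For (1), choose $\Lambda=(1+\kappa)\Lambda_*$, and suppose that the current state is $\theta_0$.

At age $r\ge(1+\kappa)\Lambda/d$, apply (14) over the last $r$ steps with $c_0=2\Lambda$. For small $\varepsilon$, we have $c_r\le(1-\kappa/2)\Lambda<b-K$. By (9), the conditional error probability is $o(\Lambda^{-3})$. At ages $r\ge\Lambda^3$, Theorem 2 improves this to $o(\varepsilon)$. Summing over ages,

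$$
\mathcal E_{\rm H}\le(1+\kappa)^2\varepsilon\Lambda_*/d+o(\varepsilon).
$$

For (2), choose $\delta=\delta_*/(1+\kappa)$. By (13), the conditional error probability at age $r$ is at most

$$
Q\Big(\big(1-2(1-\delta)^r\big)\sqrt{2J(\delta)}\Big).
$$

For $r\ge(1+\kappa)(\log2)/\delta$, this is at most $\varepsilon^c$ for some $c=c(\kappa)>0$. For $r\ge u$, it is $o(\varepsilon)$. Therefore

$$
\mathcal E_{\rm L}\le(1+\kappa)^2\varepsilon(\log2)/\delta_*+o(\varepsilon).
$$

**Step 4: lower bounds for short memory.** Put $\Lambda'=(1-\kappa)\Lambda_*$ and $\delta'=\delta_*/(1-\kappa)$.

With probability $1-o(1)$, there is no switch in the last $\lceil\Lambda'^3\rceil$ steps. Theorem 2 and Remark 3 then give, uniformly over $\Lambda\le\Lambda'$,

$$
\mathcal E_{\rm H}\ge\exp\big(-(1+o(1))I_D(\Lambda')\big).
$$

The mean in (13) has absolute value at most $d/\delta$. Hence $\mathcal E_{\rm L}\ge Q(\sqrt{2J(\delta')})$ for all $\delta\ge\delta'$.

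Both bounds eventually exceed $\varepsilon^{1-c}$ for some $c=c(\kappa)>0$, which is much larger than $\varepsilon u$.

**Step 5: lower bounds for long memory.** It remains to treat $\Lambda\ge\Lambda'$ and $\delta\le\delta'$. For the respective strategies, set

$$
\tau=\lfloor(1-\kappa)\Lambda'/d\rfloor\qquad\text{and}\qquad \tau=\lfloor(1-\kappa)(\log2)/\delta'\rfloor.
$$

Let $T=B\tau$, where $B=B(\kappa)$ is a large integer.

We may assume that the stationary error is at most $\sqrt\varepsilon$, since otherwise the required bound already holds. By a union bound, all agents within distance $T$ of a given agent $k$ are correct at time $0$ with probability at least $1-(2T+1)^D\sqrt\varepsilon=1-o(1)$.

Independently of this event, with probability $(1-o(1))\varepsilon\tau$ there is exactly one switch during steps $1,\dots,T$ and it occurs in the last $\tau$ steps. Condition on both events, and suppose by symmetry that $\sigma_0=1$. Initial values at distance greater than $T$ do not affect $x_{k,T}$, so we may take $x_0\le0$ everywhere. It suffices to show that $x_{k,T}<0$ with probability $1-o(1)$, since the state at time $T$ is $\theta_1$.

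For (1), use (14) with the parameters belonging to $\Lambda'$ and with $c_0=b$. The first $T-\tau$ steps bring $c_j$ below zero. Hence $c_T\le\tau(d+2\eta)<b-K$ for small $\varepsilon$, and (9) gives the claim.

For (2), $x_{k,T}$ is bounded above by a Gaussian variable with variance at most $2dT$ and mean at most

$$
-d(1-\delta)^\tau\Big[\sum_{t=\tau+1}^T(1-\delta)^{t-1-\tau}-\sum_{t=1}^\tau(1-\delta)^{t-1-\tau}\Big]. \tag{15}
$$

At $\delta=\delta'$, this expression equals

$$
-\frac d{\delta'}\big(2(1-\delta')^\tau-1-(1-\delta')^T\big).
$$

The factor in parentheses tends to $2^\kappa-1-2^{-(1-\kappa)B}$, which is positive for large $B$. So (15) is at most $-c\tau$ at $\delta'$. Both $(1-\delta)^\tau$ and the bracket in (15) increase as $\delta$ decreases, so the same bound holds for every $\delta\le\delta'$. The standard deviation is $O(\sqrt\tau)$, and the claim follows.

Each strategy therefore has error at least $(1-o(1))\varepsilon\tau$, uniformly over its long-memory range. Combining Steps 3–5 and letting $\kappa\to0$ proves the theorem. ∎
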